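# Sampling Thresholds for Step and Smooth Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noiseless samples are needed to separate a step signal from a smooth contaminant on $[0,1]^d$. The signal has arbitrary labels and $M\ge 8$ unknown levels at least $\gamma$ apart. The contaminant lies in a Hölder ball of order $s>1$ and radius $K\gamma$, with $K\ge1$. On a grid, the connectivity theorem of Vinas and Amini asks for order $MK$ points per axis.

We determine, up to constants, the resolution that guarantees identifiability for every design. For $K\le M$ their bound cannot be improved, however large $s$ is, because the grid fails even for linear contaminants. The required resolution then stays at $M^2$ until $K=M^{\min(s,2)}$, and afterwards grows like $K^{1/s}$.

Random designs can do much better. For $s\ge d$, the threshold for independent uniform points is $MK^{d/s}$ samples in total, up to a logarithm. The logarithm is absent when $s>d$ and $\log K\le M^{1-d/s}$. In dimension one we find the random threshold up to constants for all such $M$ and $K$.

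## 1 Introduction

Two lessons of nonparametric regression are that smoothness substitutes for data, and that a regular grid is a good place to sample. We examine both for the decomposition problem

$$y_i=f^*(x_i)+\mu^*_{z_i^*},\qquad i=1,\dots,n. \tag{1}$$

Here the contaminant $f^*$, the levels $\mu^*\in\mathbb R^M$ and the labels $z^*\in[M]^n$ are unknown. Every label occurs, and the levels are at least $\gamma$ apart. The goal is to recover the partition induced by $z^*$.

Vinas and Amini [9, Theorem 1] proved that the partition is determined whenever

$$\omega(\rho_{\min})<\frac{\gamma}{2M}, \tag{2}$$

where $\omega$ is a modulus of continuity for the class of contaminants, and $\rho_{\min}$ is the smallest radius at which the neighbor graph of the design is connected. This condition holds on any metric space, but it uses at most one derivative. For a Hölder ball of order $s>1$ and radius $K\gamma$ on $[0,1]^d$, it requires order $(MK)^d$ grid points, and at least as many uniform random points, regardless of $s$.

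In this paper we determine how far smoothness can improve (2) for designs that fill the cube. The answer depends on the design. On a grid, smoothness is of no use until $K$ exceeds $M$, and no amount of it then brings the requirement below order $M^2$ points per axis. Random points avoid this obstruction. For example, when $K=M$ is large and $s>d$, the grid needs order $M^{2d}$ points, while a uniform sample needs order $M^{1+d/s}$.

### 1.1 Applications

**Bias fields.** After taking logarithms, (1) describes tissue classes observed through a bias field in magnetic resonance imaging [3, 9]. Such fields are smooth and are sampled on a voxel grid. Our results show what this smoothness can guarantee in the worst case over tissue maps.

**Kernel methods.** The algorithm of [9] fits the contaminant in a reproducing kernel Hilbert space (RKHS), which enters (2) only through a Lipschitz bound. Corollary 1 gives thresholds that use the full smoothness of the space behind cubic smoothing splines.

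### 1.2 Prior Work

The closest work is [9]. From it we take the model and the reduction to the difference of two candidate contaminants. Earlier, Kim and Tagare [3] described the candidate fields when the level ratios are known. We know of no previous sampling thresholds for (1) under higher-order smoothness. Hölder smoothness has been used to unwrap modulo samples [2], but there the levels form a known lattice. Our obstructions depend on the levels being unknown.

The idea that random sampling removes aliasing goes back at least to Shapiro and Silverman [6]. Random measurements also resolve a combinatorial ambiguity in unlabeled sensing [7]. We bound the values of a smooth function through Taylor approximation on cubes, in the spirit of Yomdin's quantitative Sard theorem [10]. Our constructions place these values in the difference set of two small sets, a theme from the study of thin additive bases [1, 5].

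## 2 Identifiability Theory

Give $\mathcal X=[0,1]^d$ the sup-norm metric. Fix $s>1$, and put $k=\lceil s\rceil-1$ and $\bar s=\min(s,2)$. The ball $\mathcal H^s(R)$ consists of the functions whose partial derivatives of orders $0,\dots,k$ are bounded by $R$, and whose partial derivatives of order $k$ are $(s-k)$-Hölder with constant $R$.

Throughout, $M\ge8$ and $K:=R/\gamma\ge1$. The letters $c,C$ denote positive constants that depend only on $s$ and $d$ and may change from line to line.

**Definition 1 (Decomposition).** Given a design $X=\{x_i\}_{i=1}^n\subset\mathcal X$, a *decomposition* of $y\in\mathbb R^n$ is a triple $(f,\mu,z)\in\mathcal H^s(R)\times\mathbb R^M\times[M]^n$ with $y_i=f(x_i)+\mu_{z_i}$ for all $i$. It is *proper* if $z$ is onto and the $M$ levels are pairwise at least $\gamma$ apart.

**Definition 2 (Identifying and ambiguous designs).** The design is *identifying* if, whenever $y$ has a proper decomposition, all decompositions of $y$ induce the same partition. It is *ambiguous* if some $y$ has two proper decompositions with different partitions.

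On an identifying design, the least squares program of [9], taken over $\mathcal H^s(R)$, has zero misclassification error. On an ambiguous design no method always succeeds, even if it knows $M,\gamma,s$ and $R$.

**Definition 3 (Fill distance).** The fill distance of $X$ is $\rho(X)=\sup_{x\in\mathcal X}\min_i|x-x_i|$.

One always has $\rho_{\min}\le2\rho$. The grid $\Gamma_m=\{(j-\frac12)/m:j\in[m]\}^d$ has $\rho=1/(2m)$. Define the critical resolution

$$\Lambda=\begin{cases}MK,&K\le M,\\ M^2,&M\le K\le M^{\bar s},\\ M^2\,(K/M^{\bar s})^{1/s},&K\ge M^{\bar s}.\end{cases}$$

**Theorem 1 (Worst-case designs).**

(a) *Every design with $\rho(X)\le c/\Lambda$ is identifying.*

(b) *Let $m\le c\Lambda$ and $m^d\ge3M$. If $s\le2$ or $K\le M^2$, then $\Gamma_m$ is ambiguous. In the remaining case, $\Gamma_m$ can be made ambiguous by moving each point by at most $1/(10m)$.*

The first regime matches (2), and the other two improve on it. In the last regime, $\Lambda=MK^{1/s}$ for $s\le2$ and $\Lambda=M^{2-2/s}K^{1/s}$ for $s>2$. Thus each derivative beyond the second improves the exponent of $K$ but raises the exponent of $M$.

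For random designs the relevant sample size is

$$n_0=K^{d/s}\bigl(M+M^{d/s}\log(MK)\bigr).$$

**Theorem 2 (Random designs).** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal X$.*

(a) *If $n\ge Cn_0$, then $X$ is identifying with probability at least $1-e^{-cn/(MK)^{d/s}}\ge1-1/(MK)$.*

(b) *If $M<n\le cMK^{d/s}$, then $X$ is ambiguous with probability at least $1-2^{-M}$. Moreover, every design of this size with fill distance at most $K^{-1/s}$ is ambiguous.*

(c) *The design is ambiguous with probability at least $0.99$ in each of the following cases:*

- *$d=1$ and $M<n\le cn_0$;*
- *$K\ge CM^{s-1}\log^s(MK)$ and $M<n\le c(MK)^{d/s}$.*

In part (a), the contaminant, the levels and the labels may all be chosen after the design is seen. The bounds match as follows.

| Range | Threshold for $n$ | Precision |
|---|---|---|
| $d=1$ | $n_0$ | constant factor |
| $s>d$, $\log K\le M^{1-d/s}$ | $MK^{d/s}$ | constant factor |
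| $s\ge d$ | $MK^{d/s}$ | factor $\log(MK)$ |
| $s<d$, $K\ge CM^{s-1}\log^s(MK)$ | $(MK)^{d/s}$ | factor $\log(MK)$ |

In the second row, random sampling is optimal up to a constant among all designs with fill distance at most $K^{-1/s}$. This is the scale on which a bump in the contaminant can reach height $\gamma$.

**Corollary 1 (Cubic splines).** *Let $d=1$, and replace $\mathcal H^s(R)$ by the ball of radius $R$ in the Sobolev RKHS with squared norm $\int_0^1(f^2+f'^2+f''^2)$. Then Theorem 1 and Theorem 2(a,b) hold with $s=3/2$.*

For this space the grid threshold is of order $\min\{MK,\ M^2+MK^{2/3}\}$. The random threshold is of order $MK^{2/3}$ when $\log K\le M^{1/3}$. The kernel-metric form of (2) gives $MK$ for the grid.

## 3 Aliases

From now on we scale so that $\gamma=1$ and $R=K$. A set of reals is *separated* if its distinct elements are at least $1$ apart. We write $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$, and omit $Q$ when $Q=\mathcal X$.

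**Definition 4 (Alias).** A function $g\in\mathcal H^s(2K)$ is an *alias* on $X$ if $g(X)\subset A-B$, where $A$ and $B$ have at most $M$ elements each and $A$ is separated.

**Lemma 1.** (i) *An alias takes at most $M^2$ values on $X$. At most $M(\lfloor\ell\rfloor+1)$ of them lie in any interval of length $\ell$.*

(ii) *If every alias has $\operatorname{osc}g<1$, then $X$ is identifying.*

*Proof.* Part (i) holds because $A-B$ is a union of at most $M$ translates of $A$.

For (ii), let $(f,\mu,z)$ and $(f',\mu',z')$ decompose the same $y$, with the first one proper. Then $g=f'-f$ is an alias, since $g(x_i)=\mu_{z_i}-\mu'_{z'_i}$. If $z'_i=z'_j$, then $|\mu_{z_i}-\mu_{z_j}|<1$, so $z_i=z_j$. Hence $z'$ refines $z$. Since $z$ has $M$ classes and $z'$ has at most $M$, the partitions agree. ∎

**Example 1 (A vernier).** Number the $p^2$ points of a one-dimensional grid by $j=qp+t$, with $0\le q,t<p$. The linear function with $g(x_j)=j/p$ satisfies

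$$-\tfrac12g(x_j)+t\,(1+\tfrac1p)=\tfrac12g(x_j)+(t-q).$$

Each side is a linear contaminant plus fewer than $2p$ separated levels. A class on the left shares at most one point with a class on the right, so the two partitions are almost unrelated.

The example suggests where $\Lambda$ comes from. A monotone alias must rise by about $1/M$ per sample, and it can do so for only $M^2$ samples. On a finer design it has to turn, with second differences of order at least $M^{-2}$. When $s>2$, a cosine whose period spans about $M^2$ samples has this curvature and much smaller higher derivatives.

On a random design these coincidences become unlikely. The set $A-B$ may have $M^2$ elements, but it has only $2M$ parameters. The appendices make both arguments precise.

## 4 Conclusion

On a grid, the condition of Vinas and Amini has the optimal order for every $s>1$ as long as $K\le M$. For larger $K$, Theorem 1 gives the best possible fill-distance condition up to constants. Theorem 2 shows that random designs can succeed far beyond what their fill distance guarantees.

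Some cases remain open. For the unperturbed grid with $s>2$ and $K>M^2$, our proofs place the threshold only between $\max(M^2,MK^{1/s})$ and $\Lambda$, up to constants. For random designs with $d\ge2$, a logarithmic gap remains in part of the range. When $s<d$ and $K$ is below the range in the table, the gap can be polynomial. All results concern noiseless identifiability, and we give no efficient algorithm.

## Appendix A: Identifiability Proofs

All cubes are closed, axis-parallel and contained in $\mathcal X$. We write $\rho=\rho(X)$. The first lemma is a variant of the Lipschitz case of [9, Theorem 1].

**Lemma 2.** *If an alias $g$ is $\sigma$-Lipschitz and $\sigma\rho<1/(4M)$, then $\operatorname{osc}g<1$.*

*Proof.* Otherwise $g(\mathcal X)$ contains an interval $J$ of length $1$. Every point of $J$ is within $\sigma\rho$ of $g(X)$. By Lemma 1, at most $2M$ elements of $g(X)$ are within $\sigma\rho$ of $J$. Hence $1\le4M\sigma\rho$, a contradiction. ∎

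**Lemma 3.** *There are constants $C_0\ge5$ and $j_0\in\mathbb N$ with the following property. Let $g\in\mathcal H^s(2K)$, let $Q$ be a cube of side $r$, and put $\Omega=\operatorname{osc}_Qg$.*

(i) *On $Q$, $|\partial^\nu g|\le C(\Omega+Kr^s)\,r^{-|\nu|}$ for $1\le|\nu|\le k$.*

(ii) *Suppose $\Omega\ge C_0Kr^s$, and divide $Q$ into equal subcubes of side $2^{-j_0}r$. On one of them, some partial derivative $\partial_eg$ has constant sign and modulus at least $\Omega/(8dr)$.*

*Proof.* Let $x_Q$ be the lowest corner of $Q$, and put $u(t)=g(x_Q+rt)-g(x_Q)$ on $[0,1]^d$. Let $P$ be the Taylor polynomial of $u$ of degree $k$ at $0$. All derivatives of $u-P$ of orders $0,\dots,k$ are bounded by $CKr^s$.

Oscillation is a norm on the finite-dimensional space of polynomials of degree at most $k$ that vanish at $0$. So all derivatives of $P$ are bounded by $C\operatorname{osc}P\le C(\Omega+Kr^s)$. This proves (i).

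In (ii), a large $C_0$ gives $\Omega/2\le\operatorname{osc}P\le2\Omega$. Thus $|\partial_eP(t)|\ge\Omega/(2d)$ for some $e$ and $t$. The function $\partial_eP$ is $C\Omega$-Lipschitz. For large $j_0$, it therefore keeps its sign and has modulus at least $\Omega/(4d)$ on a subcube containing $t$. Finally, $|\partial_e(u-P)|\le\Omega/(8d)$ when $C_0$ is large. ∎

**Lemma 4.** *Let $Q$ have side $r\ge4\rho$. Suppose that on $Q$ some $\partial_eg$ has constant sign and modulus at least $a>0$, and all first partial derivatives have modulus at most $ba$. Then $g$ takes at least $r/(6db\rho)$ values on $X\cap Q$.*

*Proof.* Take the segment of length $r/2$ in direction $e$ centered at the center of $Q$. Mark points on it at spacing $3db\rho$. Along these points $g$ is monotone, with increments of size at least $3dba\rho$. Each mark has a design point of $Q$ within distance $\rho$, and passing to that point changes $g$ by at most $dba\rho$. The resulting values are distinct. ∎

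### A.1 Proof of Theorem 1(a)

Assume $\rho\le1/(C_*\Lambda)$ with $C_*$ large; the other constants will not depend on $C_*$. Let $g$ be an alias. We show that $\operatorname{osc}g<1$.

If $K\le M$, this follows from Lemma 2 with $\sigma=2dK$. So let $K>M$. The definition of $\Lambda$ gives

$$M^2\rho\le C_*^{-1},\qquad K(M^2\rho)^s\le C_*^{-s}M^{\bar s}. \tag{3}$$

**Step 1: the gradient varies slowly.** We claim that each first partial derivative of $g$ is $(\bar s-1)$-Hölder with constant

$$H=CK(M^2\rho)^{s-\bar s}.$$

For $s\le2$ this is part of the definition of $\mathcal H^s$. For $s>2$, let $r=C_2M^2\rho$ with $C_2$ a large constant. By (3), $r\le1$. If some cube of side $r$ had oscillation at least $C_0Kr^s$, Lemmas 3 and 4 would give at least $cr/\rho>M^2$ values on $X$. This contradicts Lemma 1. So Lemma 3(i) bounds all second derivatives by $CKr^{s-2}$, which proves the claim.

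**Step 2: one gradient size is forbidden.** Put

$$w=36dM\rho,\qquad\sigma=2Hw^{\bar s-1},\qquad D(x)=\max_j|\partial_jg(x)|.$$

By (3), $\sigma w\le CC_*^{-s}$. We may therefore assume $\sigma w<1/(2d)$ and $w\le1/8$.

Suppose $D(x)\ge\sigma$, and let $Q$ be a cube of side $w$ containing $x$. On $Q$, each partial derivative differs from its value at $x$ by at most $\sigma/2$. Hence

$$\text{some }\partial_eg\text{ has constant sign and modulus at least }\tfrac12D(x)\text{ on }Q,\quad\text{and}\quad\sup_QD\le\tfrac32D(x). \tag{4}$$

By Lemma 4 with $b=3$, the function $g$ takes at least $2M$ values on $X\cap Q$. If $D(x)=\sigma$, these lie in an interval of length at most $\frac32d\sigma w<1$, contradicting Lemma 1. So $D$ never equals $\sigma$. By continuity, either $D>\sigma$ everywhere or $D<\sigma$ everywhere.

**Step 3: the gradient is small.** Suppose $D>\sigma$ everywhere. Let $x$ be a design point at distance at least $1/8$ from the boundary, and apply (4) to the cube centered at $x$. Moving a distance $4d\rho$ along $\pm e$ increases $g$ by at least $2d\rho D(x)$. Passing to a design point within $\rho$ loses at most $\frac32d\rho D(x)$. So some design point within $5d\rho$ of $x$ has a strictly larger value of $g$.

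Starting within $\rho$ of the center of $\mathcal X$, we can repeat this at least $1/(20d\rho)>M^2$ times. This contradicts Lemma 1.

Therefore $D<\sigma$ everywhere, and $g$ is $d\sigma$-Lipschitz. Since $d\sigma\rho=\sigma w/(36M)<1/(4M)$, Lemma 2 finishes the proof. ∎

### A.2 Proof of Theorem 2(a)

We use the following entropy bound [4; 8, Theorem 2.7.1]. For fixed $R_0$ and all $0<\delta\le1$, the ball $\mathcal H^s(R_0)$ has a sup-norm $\delta$-net of size at most $\exp(C'\delta^{-d/s})$, where $C'$ depends only on $s,d,R_0$. After enlarging $C'$, the same holds for any subset, with the net chosen inside that subset.

Put $C_1=2^sC_0$ and $\lambda=4C_1+5$. Let $h$ be the largest dyadic length with $C_0Kh^s\le1/(\lambda M)$, so that $h^{-d}\asymp(MK)^{d/s}$. For a dyadic cube $Q$ of side $r\ge h$, define

$$T=Kr^s,\qquad v=\lambda C_1MT.$$

The choice of $h$ gives $v>1$.

Call $Q$ *steep* for $g$ if $\operatorname{osc}_Qg\ge C_0T$. Call it *maximal steep* if, in addition, no larger dyadic cube containing it is steep. For $g\in\mathcal H^s(2K)$, the cube $\mathcal X$ is not steep, since $\operatorname{osc}g\le4K$. Comparing a maximal steep cube with its parent gives

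$$C_0T\le\operatorname{osc}_Qg\le C_1T. \tag{5}$$

**Lemma 5.** *Let $n\ge C_*n_0$ with $C_*$ large, and fix a dyadic cube $Q$ of side $r\ge h$. Except with probability $Ce^{-cnr^d}$, every alias $g$ for which $Q$ is maximal steep takes more than $v$ values on $X\cap Q$.*

*Proof.* Suppose $g$ is such an alias with at most $v$ values on $X\cap Q$. Rescale by

$$u(t)=\frac{g(x_Q+rt)-g(x_Q)}{T},\qquad W=\frac{g(X\cap Q)-g(x_Q)}{T}\subset[-C_1,C_1].$$

By (5) and Lemma 3, $u\in\mathcal H^s(C)$. Moreover, on some dyadic cube $S$ of side $2^{-j_0}$, a partial derivative of $u$ has constant sign and modulus at least $1/(8d)$.

There are boundedly many choices of $S$, so fix one. Let $\mathcal U$ be the deterministic class of all functions with these two properties. Integrating along the monotone direction shows that, for each $u_0\in\mathcal U$ and each Borel set $E\subset\mathbb R$,

$$\frac{\operatorname{vol}\{t\in S:u_0(t)\in E\}}{\operatorname{vol}S}\le C\,|E|. \tag{6}$$

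We next choose a precision $\delta$ and a deterministic family $\mathcal W$ of sets, each with at most $Cv$ elements. Every possible $W$ will lie within distance $\delta$ of some member of $\mathcal W$. Let $\epsilon\in(0,1]$ be a small constant, fixed below. The bound $Cv$ will not depend on it.

*Case 1: $T\le1$ or $s\le d$.* Put $\delta=\epsilon/v$. Let $\mathcal W$ consist of the subsets of size at most $v$ of a minimal $\delta$-net of $[-C_1,C_1]$. Then $\log\#\mathcal W\le Cv/\epsilon$.

*Case 2: $T>1$ and $s>d$.* Put $\delta=\epsilon/(vM^{s/d-1})$. We have $W\subset A'-B'$, where $A'$ and $B'$ have at most $M$ elements each, and the elements of $A'$ are at least $1/T$ apart.

Order $A'\cup B'$, and shrink every gap longer than $C_1+1$ to length $C_1+1$. This preserves all differences of modulus at most $C_1$, and the elements of $A'$ remain $1/T$ apart. After a common translation, both sets lie in $[0,2M(C_1+1)]$.

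Round their elements to the nearest multiples of $\delta$, obtaining $A_0$ and $B_0$. Since $\delta\le1/(2T)$, the elements of $A_0$ are at least $1/(2T)$ apart. So

$$W_0=(A_0-B_0)\cap[-C_1-1,\,C_1+1]$$

has at most $CMT\le Cv$ elements, and $W\subset W_0+[-\delta,\delta]$. Let $\mathcal W$ be the family of all sets $W_0$ that can arise in this way. It has at most $(CM/\delta)^{2M}$ members.

*The union bound.* Choose $u_0$ within $\delta$ of $u$ from a fixed net of $\mathcal U$, and choose $W_0\in\mathcal W$ as above. Every rescaled design point in $S$ belongs to

$$\{t\in S:u_0(t)\in W_0+[-2\delta,2\delta]\}.$$

By (6), this set has relative volume at most $Cv\delta$. Fix $\epsilon$ so that the relative volume is at most $\theta$, where $\theta=\frac12$ in Case 1 and $\theta=\frac12M^{1-s/d}$ in Case 2.

Let $N$ be the number of rescaled design points in $S$. By the Chernoff bound, $N\ge cnr^d$ except with probability $e^{-cnr^d}$. Given $N$, these points are independent and uniform in $S$. The remaining failure probability is therefore at most

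$$\exp\bigl(C\delta^{-d/s}+\log\#\mathcal W-cnr^d\log(1/\theta)\bigr). \tag{7}$$

Since $r^d=(T/K)^{d/s}$, the assumption on $n$ gives

$$nr^d\ge C_*\bigl(MT^{d/s}+(MT)^{d/s}\bigr). \tag{8}$$

In Case 1, the positive terms in (7) total at most $C(v^{d/s}+v)$. If $s\le d$, then $v\le v^{d/s}$. Otherwise $T\le1$, and $v\le CMT^{d/s}$. In both situations (8) bounds the total by $Cnr^d/C_*$.

In Case 2, the positive terms total at most

$$CMT^{d/s}+CM(\log M+\log T)\le CMT^{d/s}\log M\le(Cnr^d/C_*)\log M,$$

while $\log(1/\theta)\ge(s/d-1)\log M$. Thus, for large $C_*$, (7) is at most $e^{-cnr^d}$ in both cases. ∎

There are at most $2h^{-d}$ dyadic cubes of side at least $h$, and $nh^d\ge cC_*\log(MK)$. So, with probability at least $1-e^{-cnh^d}$, the conclusion of Lemma 5 holds for all of them and every dyadic cube of side $h$ contains a design point. Work on this event, and let $g$ be an alias.

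Cover $\mathcal X$ by the maximal steep cubes of side at least $h$, together with the dyadic cubes of side $h$ not contained in any of them. For each cube $Q$ of this cover, we claim that the interval $I_Q=g(Q)$ satisfies

$$|I_Q|\le C_1,\qquad\#\bigl(g(X)\cap I_Q\bigr)\ge\lambda M|I_Q|. \tag{9}$$

A maximal steep cube has $T\le1$. Otherwise (5) and Lemma 1 would allow at most $M(C_1T+1)\le v$ values, contradicting Lemma 5. So (9) follows for these cubes from (5) and Lemma 5. Each remaining cube contains a design point and is not steep, so $|I_Q|\le1/(\lambda M)$. This proves (9).

Suppose $g(\mathcal X)$ contains an interval $J$ of length $1$. Take a minimal subfamily of the $I_Q$ that covers $J$. Every member meets $J$. No point lies in three members, because among three intervals with a common point, one is contained in the union of the other two.

By (9), the interval $J+[-C_1,C_1]$ then contains at least $\lambda M/2>M(2C_1+2)$ elements of $g(X)$. This contradicts Lemma 1(i). Hence $\operatorname{osc}g<1$, and Lemma 1(ii) completes the proof. ∎

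## Appendix B: Lower Bound Constructions

For a finite set $V\subset\mathbb R$, let the *cost* $\kappa(V)$ be the least $p$ such that $V\subset A-B$, with $A$ and $B$ both separated and of size at most $p$. Cost is unchanged by translation and reflection. It is subadditive under unions, because the two sets in a representation can be translated together arbitrarily far. In particular, $\kappa(V)\le\#V$.

For $\theta>0$ and any integer $p\ge1/\theta$,

$$\kappa(\{0,\theta,\dots,(N-1)\theta\})\le p+N/p. \tag{10}$$

Indeed, as in Example 1, write $j=qp+t$ with $0\le t<p$, and use $j\theta=t(p+1)\theta-(t-q)p\theta$.

We also use a scaling fact. Suppose $r\le1$ and $|\partial^\nu g|\le ar^{-|\nu|}$ for $1\le|\nu|\le k+1$. Then the derivatives of orders $1,\dots,k$, and the Hölder constant in the definition of $\mathcal H^s$, are at most $Car^{-s}$. To see this for the Hölder constant, treat distances below and above $r$ separately.

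**Lemma 6.** *Let $g\in\mathcal H^s(2K)$. The design $X$ is ambiguous in either of the following cases.*

(i) *$n>M$, the function $g$ takes at most $M-2$ values on $X$, and its value at one design point exceeds its values at two others by at least $1$.*

(ii) *$\kappa(g(X))\le M/8$, and $X$ contains $M$ disjoint pairs of points whose $g$-values differ by at least $1$.*

*Proof.* It suffices to write $g(x_i)=\mu_{z_i}-\mu'_{z'_i}$ with exactly $M$ separated levels used on each side and with different partitions. Then $(-g/2,\mu,z)$ and $(g/2,\mu',z')$ are proper decompositions of the same data.

We split $X$ into blocks, each with its own labels. Translating all levels of a block, on both sides, separates them from the levels of other blocks. Say that a block has *type* $(p,q)$ if it uses $p$ levels of $\mu$ and $q$ levels of $\mu'$. A set on which $g$ is constant forms a block of type $(1,1)$. A pair as in (ii) forms a block of type $(1,2)$ or $(2,1)$, as we choose.

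In case (i), let the three values be $g_1,g_2,g_3$, with $g_1$ the largest. Write them as

$$g_1-0,\qquad g_2-0,\qquad g_1-(g_1-g_3).$$

This is a block of type $(2,2)$ on which the partitions differ. Split the other $n-3\ge M-2$ points into exactly $M-2$ nonempty sets on which $g$ is constant.

In case (ii), start with a representation of type $(p,q)$, where $p,q\le M/8$. Mark at most $M/4$ points among which all its levels occur. These points stay in the initial block.

Detach two unmarked pairs as blocks of types $(1,2)$ and $(2,1)$, so that the partitions differ. Detach $|p-q|$ further unmarked pairs, choosing their type to equalize the two counts. Each side now has at most $M/4+3\le M$ levels. At least $2M-M/4-2(M/8+2)\ge M$ unmarked points remain. Detach single points until each side has exactly $M$ levels. ∎

### B.1 Proof of Theorem 1(b)

Write $x^{(1)}$ for the first coordinate. A *slice* of the grid is a set of points with the same first coordinate.

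If $m\le M-2$, then $d\ge2$, and Lemma 6(i) applies to $g(x)=2x^{(1)}-1$. So assume $m\ge M-1$. Since $m\le c\Lambda\le cMK$, choosing $c$ small makes $K$ larger than any constant needed below. Put $L=\lfloor M/2000\rfloor$, and let $M_0$ be a large constant. We give three constructions.

**A ramp, for $m\le c_1MK^{1/s}$.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put

$$g(x)=\psi\bigl((x^{(1)}-\tfrac12)/r\bigr),\qquad r=CK^{-1/s}\le\tfrac14.$$

For large $C$ we have $g\in\mathcal H^s(2K)$. For small $c_1$, it takes at most $2rm+3\le M-2$ values on the grid. It vanishes on the first two slices and equals $1$ on the last. Lemma 6(i) applies.

**A linear function, for $M\ge M_0$ and $m\le L\min(K,L)$.** Put $g(x)=mx^{(1)}/L$, which lies in $\mathcal H^s(K)$. Its values on the grid form a progression with $m$ terms and step $1/L$. By (10), their cost is at most $2L\le M/8$.

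Match slice $j$ with slice $j+\lfloor m/2\rfloor$ for $j\le\lfloor m/2\rfloor$. This gives at least $m^d/3\ge M$ disjoint pairs whose values differ by at least $1$. Lemma 6(ii) applies.

**A cosine, for $M\ge M_0$, $K>M^2$ and $L^2\le m\le c_1L^{2-2/s}K^{1/s}$.** Put

$$N=L^2,\qquad G(u)=N\bigl(1-\cos(\pi u/N)\bigr),\qquad g(x)=G(mx^{(1)}+\tfrac12).$$

We have $|g|\le2K$. The scaling fact bounds the remaining Hölder quantities by $CN(m/N)^s$, which is at most $K$ for small $c_1$.

The slices correspond to the integers $u=1,\dots,m$. We will move each integer $u$ to a point $u'$ with $|u'-u|\le1/10$, in such a way that the values $G(u')$ have total cost at most $250L$.

The symmetries $G(-u)=G(u)=G(u+2N)$ and $G(N-u)=2N-G(u)$ reduce this task to integers $0\le u\le N/2$, at the price of doubling the cost. Leave the integers $u\le L$ in place, at cost at most $L+1$.

Divide the remaining integers into ranges $\tau<u\le2\tau$, where $\tau=L,2L,4L,\dots$ and $\tau<N/2$. For such a $u\le N/2$, we have $G'\ge2\pi\tau/N$ on $[u-\frac1{10},u]$. So this interval contains a point $u'$ at which $G$ is a multiple of $\theta=\tau/(2N)$. Also,

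$$0\le G(u')\le\frac{\pi^2u^2}{2N}<40\tau\theta.$$

Apply (10) with $p=\lceil2N/\tau+\sqrt\tau\,\rceil$. The values from this range have cost at most $2N/\tau+42\sqrt\tau$. Summing the two geometric series over $\tau$ gives at most $4L+102L$. The total cost is therefore at most $2(107L+1)\le250L\le M/8$.

After the move, slices with $u\le N/4$ have $g\le N/2$, and slices with $3N/4\le u\le N$ have $g\ge3N/2$. They supply $\lfloor N/4\rfloor\ge M$ disjoint pairs when $M_0$ is large. Lemma 6(ii) applies to the moved grid.

**Coverage.** For small $c$, these constructions cover every $m\le c\Lambda$:

- If $M<M_0$, or if $s\le2$ and $K\ge M^s$, then $\Lambda\le CMK^{1/s}$. Use the ramp.
- If $M\ge M_0$ and $K\le M^{\bar s}$, then $\Lambda=M\min(K,M)$. Use the linear function.
- Otherwise $M\ge M_0$, $s>2$ and $K>M^2$. Use the linear function for $m\le L^2$ and the cosine for larger $m$.

Only the cosine construction moves the grid. ∎

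### B.2 Proof of Theorem 2(b)

The range $M<n\le cMK^{d/s}$ forces $K$ to be large. Put $r=CK^{-1/s}\le1$, with $C\ge1$ large. Centered at any design point there is a bump $g\in\mathcal H^s(2K)$ that equals $1$ at that point and vanishes outside the open ball of radius $r$. If this ball holds at most $M-3$ design points, Lemma 6(i) applies.

For a random design, center the bump at $x_1$. The number of other points in the ball is dominated by a binomial variable with mean $n(2r)^d$. This mean is an arbitrarily small multiple of $M$ when $c$ is small. The variable is therefore at least $M-3$ with probability at most

$$\Bigl(\frac{e\,n(2r)^d}{M-3}\Bigr)^{M-3}\le2^{-M}.$$

Now let $X$ be any design with $\rho\le K^{-1/s}\le r$. Choose a design point within $r$ of each point of $4r\mathbb Z^d\cap\mathcal X$. This gives at least $(4r)^{-d}$ design points whose open balls of radius $r$ are disjoint. One of these balls holds at most $n(4r)^d\le M-3$ design points. ∎

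### B.3 Proof of Theorem 2(c)

We may assume that part (b) does not apply. Put $L=M-3$ and $h=C(MK)^{-1/s}$. In each case we build $L$ smooth steps of height $1/L$, with disjoint transition regions inside $\{\frac14<x^{(1)}<\frac34\}$. Each step will take only the values $0$ and $1/L$ on $X$, and its derivatives of order $j\ge1$ will be $O(h^{-j}/L)$.

By the scaling fact, the sum $g$ of the steps lies in $\mathcal H^s(2K)$. It takes at most $M-2$ values on $X$. So Lemma 6(i) applies once $X$ has two points with $x^{(1)}\le\frac14$ and one with $x^{(1)}\ge\frac34$. In both cases below, the choice of constants makes $K$, and hence $n$, as large as we wish. This last event then has probability at least $0.999$.

**Dimension one.** If $\log K\le M^{1-1/s}$, then $n_0\le CMK^{1/s}$ and part (b) applies. Hence we may assume

$$M\le(\log K)^{s/(s-1)},\qquad n_0\le C(MK)^{1/s}\log K.$$

For small $c$, the condition $M<n\le cn_0$ forces $K$ to be large.

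Place at least $1/(4h)$ disjoint open intervals of length $h$ in $(\frac14,\frac34)$. For small $c$, each is empty with probability $(1-h)^n\ge e^{-2nh}\ge K^{-1/(2s)}$. The number $Z$ of empty intervals thus has mean at least a constant times $K^{1/(2s)}$, which exceeds $2M$ for large $K$.

Since $(1-2h)^n\le(1-h)^{2n}$, we have $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $Z\ge M$ with probability at least $0.999$. Put one step in each of $L$ empty intervals.

**The case $K\ge CM^{s-1}\log^s(MK)$.** For small $c$ we have $n(8h)^d\le\frac12$. Join design points at distance at most $4h$, and let $\ell=\lceil2\log_2n\rceil$. The expected number of simple paths with $\ell$ edges is at most $n2^{-\ell}\le1/n$. So, with probability at least $1-1/n$, every component has diameter at most $4h\ell$.

Put $w=(4\ell+3)h$ and $t_j=\frac13+\frac{j}{3L}$ for $j\in[L]$. The assumption on $K$ gives $9Lw\le1$. Let $X_j$ be the union of the components that meet $\{x^{(1)}>t_j\}$. Let $\phi_j$ be the indicator of

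$$\{x\in\mathbb R^d:x^{(1)}>t_j+2h\}\ \cup\ \bigl(X_j+[-2h,2h]^d\bigr),$$

convolved with a fixed smooth probability density rescaled to have support in $[-h,h]^d$.

Then $\phi_j=1$ on $X_j$ and $\phi_j=0$ on $X\setminus X_j$. Also, $\phi_j=0$ when $x^{(1)}\le t_j-w$, and $\phi_j=1$ when $x^{(1)}\ge t_j+w$. The slabs $|x^{(1)}-t_j|\le w$ are disjoint and lie in $\{\frac14<x^{(1)}<\frac34\}$. The functions $\phi_j/L$ are the required steps. ∎

### B.4 Proof of Corollary 1

By the Cauchy–Schwarz inequality, the Sobolev ball of radius $K$ is contained in $\mathcal H^{3/2}(CK)$. This gives both positive statements.

For $d=1$ and $s=3/2$, the proofs of Theorem 1(b) and Theorem 2(b) use only three functions: $mx/L$, a ramp of width $r$, and a bump of width $r$. Their Sobolev norms are at most $2m/L$, $Cr^{-3/2}$ and $Cr^{-3/2}$, respectively. With $m\le LK$ and $r$ a large constant multiple of $K^{-2/3}$, all three lie in the Sobolev ball of radius $2K$. The proof of Lemma 6 then applies unchanged. ∎
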